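# A short proof of optimality subject to minimal infeasibility for an Augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Augmented Lagrangian method may be applied to a problem that has no feasible points. Suppose that its subproblems are solved globally, with tolerances that tend to zero, and that the multipliers are reset to zero whenever they leave the safeguarding box. A theorem of Birgin, Martínez, and Prudente then says that every limit point minimizes the infeasibility and, among all the points that do so, minimizes the objective function. In this paper the theorem is derived, for continuous functions on a closed set, from two scalar inequalities for the norms of the multipliers. The proof needs no previous convergence result and no complementarity argument.

**Key words:** Nonlinear Programming, infeasible problems, Augmented Lagrangians, safeguarded multipliers, global optimization.

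## 1 Introduction

When the constraints of an optimization problem are incompatible, a reasonable substitute for a solution is a point that violates them as little as possible and has the lowest objective function value among such points. Birgin, Martínez, and Prudente [6, Theorem 2.4] showed that the limit points of a variant of the Augmented Lagrangian methods of [1, 4] are of this type. Their hypotheses are that the subproblems are solved globally with vanishing tolerances and that multipliers exceeding the safeguards are reset to zero. Our purpose is to give a simpler proof of that theorem. Results for the unsafeguarded method on convex problems may be found in [2] and the references therein.

The proof in [6] has three stages. First, limit points minimize infeasibility. Second, they are optimal if the problem is feasible. Third, on an infeasible problem the algorithm eventually becomes the quadratic penalty method. For the first two stages the reader is referred to variations of arguments in [4]; see also [5, Chapter 5]. De Marchi and Mehlitz [8, Section 4] follow the same order for composite problems. The shortest treatment of the first two stages that we know is due to Birgin, De Marchi, and Mehlitz [3, Lemmas 3.1 and 3.4, Theorems 3.3 and 3.5], who use a different complementarity measure. There, each stage has its own distinction of cases, and the second requires an expansion of the Augmented Lagrangian whose terms are controlled by the complementarity test.

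Here, the three stages are replaced by one short argument about real numbers. The triangle inequality bounds the optimality gap by the subproblem tolerance plus a single fraction. If the penalty parameters are bounded, the numerator of this fraction tends to zero, because resetting never increases a norm. If they are unbounded, the numerator is bounded above, whether or not the problem is feasible. Thus the separate theorem for feasible problems, the expansion into inner products, and the analysis of complementarity all disappear.

Several ingredients are not new. Writing the Augmented Lagrangian of [11] in terms of the updated multipliers is standard. Dividing by the penalty parameter to obtain minimal infeasibility is a classical penalty argument [9], which we use as in [3, Theorem 3.3]. At feasible points, our upper bound on the Augmented Lagrangian is that of [3, Lemma 3.4], and the comparison at iterations with null multipliers is the one in [6]. Summing multiplier increments is familiar from [7], and the convergence of sequences that decrease up to summable errors is a textbook device [10]. What we have not seen elsewhere is the use of the multiplier norms in place of complementarity, and the estimate (10), common to feasible and infeasible problems. Everything that we use is proved below.

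In Section 2 we state the algorithm and prove the theorem. Section 3, which is not needed for that proof, deals with other safeguarding rules. It includes an example showing that the second stage, as stated in [6], needs a restriction on the rule. Conclusions are given in Section 4.

**Notation.** The Euclidean norm is written $\|\cdot\|$, and $v_+$ is the vector with entries $\max(0,v_i)$. Limits along an infinite set $K\subseteq\mathbb N$ are written $\lim_{k\in K}$. Statements and numbers quoted from [6] are those of the manuscript dated March 7, 2014.

## 2 Algorithm and global optimality

The problem under consideration is

$$
\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le 0,\quad x\in\Omega, \tag{1}
$$

with continuous $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and a closed set $\Omega\subseteq\mathbb R^n$. Infeasibility is measured by

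$$
\varphi(x)=\|r(x)\|,\quad\text{where}\quad r(x)=(h(x),\,g(x)_+).
$$

For $\rho>0$ and $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$, the Augmented Lagrangian is

$$
L_\rho(x,y)=f(x)+\frac{\rho}{2}\left\{\Big\|h(x)+\frac{\lambda}{\rho}\Big\|^2+\Big\|\Big(g(x)+\frac{\mu}{\rho}\Big)_+\Big\|^2\right\}.
$$

The algorithm and the two assumptions that follow are those of [6].

**Algorithm 2.1.**

The parameters are $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and a box $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$. Starting from $\bar y^1=(\bar\lambda^1,\bar\mu^1)\in Y$, perform the following steps for $k=1,2,\dots$

**Step 1.** Obtain $x^k\in\Omega$ by approximately minimizing $L_{\rho_k}(\cdot,\bar y^k)$ on $\Omega$.

**Step 2.** Set

$$
y^{k+1}=(\lambda^{k+1},\mu^{k+1})=\big(\bar\lambda^k+\rho_kh(x^k),\ (\bar\mu^k+\rho_kg(x^k))_+\big). \tag{2}
$$

**Step 3.** With $V_i^k=\mu_i^{k+1}g_i(x^k)$ for $i=1,\dots,p$, set $\sigma_k=\max\{\|h(x^k)\|,\|g(x^k)_+\|,\|V^k\|\}$. Keep $\rho_{k+1}=\rho_k$ when $k=1$ or

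$$
\sigma_k\le\tau\sigma_{k-1}, \tag{3}
$$

and take $\rho_{k+1}=\gamma\rho_k$ in the remaining cases.

**Step 4.** Choose $\bar y^{k+1}=(\bar\lambda^{k+1},\bar\mu^{k+1})\in Y$, with $\bar y^{k+1}=y^{k+1}$ whenever $y^{k+1}\in Y$.

The first assumption specifies the accuracy of Step 1. The second is the resetting rule.

**Assumption 2.1.** *There are tolerances $\varepsilon_k\ge0$, tending to zero, such that*

$$
L_{\rho_k}(x^k,\bar y^k)\le L_{\rho_k}(x,\bar y^k)+\varepsilon_k\quad\text{for all }x\in\Omega\text{ and all }k. \tag{4}
$$

**Assumption 2.2.** *Whenever $y^{k+1}\notin Y$, Step 4 sets $\bar y^{k+1}=0$.*

Only the sizes of the multipliers will matter. We write

$$
a_k=\|y^{k+1}\|,\qquad b_k=\|\bar y^k\|,\qquad B=\max_{y\in Y}\|y\|.
$$

Under Assumption 2.2 we have, for all $k$,

$$
b_k\le B\quad\text{and}\quad b_{k+1}\in\{0,a_k\}. \tag{5}
$$

The next result is Theorem 2.4 of [6], where it is stated for smooth functions and in terms of $\varphi(x)^2=\|h(x)\|^2+\|g(x)_+\|^2$.

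**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, every limit point $x^*$ of the iterates of Algorithm 2.1 is a global minimizer of $\varphi$ on $\Omega$, and*

$$
f(x^*)\le f(x)\quad\text{for all }x\in\Omega\text{ with }\varphi(x)=\varphi(x^*).
$$

*Proof.* Let $u^k(x)=\big(\bar\lambda^k+\rho_kh(x),\,(\bar\mu^k+\rho_kg(x))_+\big)$, so that

$$
L_{\rho_k}(x,\bar y^k)=f(x)+\frac{\|u^k(x)\|^2}{2\rho_k}\quad\text{and}\quad\|u^k(x^k)\|=a_k. \tag{6}
$$

Since $|s_+-t_+|\le|s-t|$, we have $\|u^k(x)-\rho_kr(x)\|\le b_k$. Hence, by the triangle inequality and (4),

$$
|a_k-\rho_k\varphi(x^k)|\le b_k \tag{7}
$$

and

$$
f(x^k)\le f(x)+\varepsilon_k+\frac{(\rho_k\varphi(x)+b_k)^2-a_k^2}{2\rho_k}\quad\text{for all }x\in\Omega. \tag{8}
$$

Take $K$ with $\lim_{k\in K}x^k=x^*$. As $\Omega$ is closed, $x^*\in\Omega$.

Suppose first that $\{\rho_k\}$ is bounded. Then (3) holds for all large $k$ and, since $\varphi(x^k)\le\sqrt2\,\sigma_k$, the series $\sum_k\rho_k\varphi(x^k)$ converges. In particular, $\varphi(x^*)=0$. By (5) and (7),

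$$
b_{k+1}\le a_k\le b_k+\rho_k\varphi(x^k). \tag{9}
$$

Thus the nonnegative sequence $b_k+\sum_{j\ge k}\rho_j\varphi(x^j)$ is nonincreasing. So $\{b_k\}$ converges and, by (9), $\{a_k\}$ has the same limit. Therefore, when $\varphi(x)=0$, the fraction in (8) tends to zero, and $f(x^*)\le f(x)$.

Suppose now that $\rho_k\to\infty$. By (5) and (7), $\lim_{k\in K}a_k/\rho_k=\varphi(x^*)$. Dividing (8) by $\rho_k$ and taking limits along $K$ gives $0\le\varphi(x)^2-\varphi(x^*)^2$, so $x^*$ minimizes $\varphi$ on $\Omega$. Let $x$ be any minimizer of $\varphi$ on $\Omega$, and let $k\ge2$. If $b_k=0$, then $a_k=\rho_k\varphi(x^k)\ge\rho_k\varphi(x)$ by (7), and the fraction in (8) is nonpositive. If $b_k\neq0$, then $a_{k-1}=b_k\le B$ by (5), and (7) at the previous iteration gives

$$
\rho_k\varphi(x)\le\gamma\rho_{k-1}\varphi(x^{k-1})\le\gamma(a_{k-1}+b_{k-1})\le2\gamma B.
$$

Either way, (8) yields

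$$
f(x^k)\le f(x)+\varepsilon_k+\frac{(2\gamma+1)^2B^2}{2\rho_k}. \tag{10}
$$

Taking limits along $K$, we obtain $f(x^*)\le f(x)$. $\square$

**Remark.** The definition of $V^k$ was never used. Theorem 2.1 therefore holds for every complementarity measure, and also for $V^k=0$. Moreover, the derivation of (10) used neither $\rho_k\to\infty$ nor the existence of a limit point. Under Assumptions 2.1 and 2.2, that estimate holds for every $k\ge2$ and every minimizer $x$ of $\varphi$ on $\Omega$, with a constant that does not depend on the least infeasibility.

## 3 Results under other safeguarding rules

Theorem 2.2 of [6] asserts that, for feasible problems, Assumption 2.1 alone makes limit points optimal. It is the result invoked in [6] for the feasible case of the main theorem. However, $V_i^k$ vanishes whenever $\mu_i^{k+1}=0$, even if $\bar\mu_i^k$ is far from zero. As the following example shows, some restriction on Step 4 is then necessary.

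**Counter-Example**

Take $\Omega=\{x\in\mathbb R^2\mid x_1\ge0\}$ and the problem

$$
\text{Minimize } -\frac{x_1^2}{4}-x_2\ \text{ subject to }\ x_2=0,\quad x_1-1\le0,\quad x\in\Omega,
$$

whose only solution is $(1,0)$. Let $Y=[-1,1]\times[0,1]$. We claim that

$$
\rho_k=1,\qquad\bar y^k=(1,1),\qquad x^k=(0,\tau^k)
$$

is a possible run of Algorithm 2.1. For $x\in\Omega$,

$$
L_1(x,(1,1))=\frac{x_1^2}{4}+\frac{x_2^2}{2}+\frac12,
$$

so Assumption 2.1 holds with $\varepsilon_k=\tau^{2k}/2$. By (2), $y^{k+1}=(1+\tau^k,0)$. Hence $V^k=0$ and $\sigma_k=\tau^k$, and the penalty parameter is never increased. Since $y^{k+1}\notin Y$, Step 4 allows $\bar y^{k+1}=(1,1)$. This proves the claim. The iterates converge to $(0,0)$, which is feasible but not optimal.

The example also applies to the feasible case of [6, Theorem 2.3]. It violates Assumption 2.2, so it does not affect the statement of the main theorem. Nor does it affect [3, 5], whose complementarity measure would force the penalty parameter to increase.

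What fails in the example is the inequality $b_{k+1}\le a_k$. This inequality holds for the resetting rule, and also for the usual projection onto $Y$ when $0\in Y$. The next theorem recovers Theorem 2.1 of [6] and, with this restriction, Theorems 2.2 and 2.3 of [6]. The last part of its proof condenses estimates (10) and (11) of that paper.

**Theorem 3.1.** *Under Assumption 2.1, every limit point $x^*$ of the iterates of Algorithm 2.1 minimizes $\varphi$ on $\Omega$. Suppose, in addition, that $b_{k+1}\le a_k$ for all $k$, or that $\rho_k\to\infty$ (which is the case if $x^*$ is infeasible). Then*

$$
f(x^*)\le f(x)\quad\text{for all }x\in\Omega\text{ with }h(x)=h(x^*)\text{ and }g(x)\le g(x^*)_+. \tag{11}
$$

*Proof.* In the proof of Theorem 2.1, the minimality of $\varphi(x^*)$ did not use the second relation in (5). Neither did the fact that $\varphi(x^*)=0$ when $\{\rho_k\}$ is bounded. The rest of the bounded case used that relation only through $b_{k+1}\le a_k$. It remains to prove (11) when $\rho_k\to\infty$.

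Let $x$ be as in (11). Since $\bar\mu^k\ge0$, comparison of entries gives $\|u^k(x)\|\le\|\bar y^k+\rho_kr(x^*)\|$. The vectors $\bar y^k+\rho_kr(x^k)$ and $y^{k+1}$ can differ only in the entries with $g_i(x^k)<0$, where the former equals $\bar\mu_i^k$. Thus $a_k^2\ge\|\bar y^k+\rho_kr(x^k)\|^2-B^2$. By (4), (6), and $\varphi(x^*)\le\varphi(x^k)$,

$$
\begin{aligned}
f(x^k)-f(x)-\varepsilon_k&\le\frac{\|\bar y^k+\rho_kr(x^*)\|^2-\|\bar y^k+\rho_kr(x^k)\|^2+B^2}{2\rho_k}\\
&\le B\,\|r(x^*)-r(x^k)\|+\frac{B^2}{2\rho_k}.
\end{aligned}
$$

The right-hand side tends to zero along any subsequence converging to $x^*$, and (11) follows. $\square$

## 4 Final Remarks

With subproblems solved globally to vanishing tolerances and with the resetting rule, optimality subject to minimal infeasibility follows from inequalities (7) and (8). The rule enters only through (5): the multipliers in use are bounded, and each new one is either kept or replaced by zero. This handles bounded penalty parameters without a complementarity test, and unbounded ones without asking whether the problem is feasible. The argument depends on the global inequality (4). It does not address the first-order results of [6, Sections 3 and 4], in which the subproblems are solved only up to approximate stationarity.

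## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

[2] R. Andrews, J. Carpentier, and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428, 2025.

[3] E. G. Birgin, A. De Marchi, and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

[4] E. G. Birgin, C. A. Floudas, and J. M. Martínez, Global minimization using an Augmented Lagrangian method with variable lower-level constraints, *Mathematical Programming* 125, pp. 139–162, 2010.

[5] E. G. Birgin and J. M. Martínez, *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014.

[6] E. G. Birgin, J. M. Martínez, and L. F. Prudente, Optimality properties of an Augmented Lagrangian method on infeasible problems, manuscript, March 7, 2014. Journal version: *Computational Optimization and Applications* 60, pp. 609–631, 2015.

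[7] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds, *SIAM Journal on Numerical Analysis* 28, pp. 545–572, 1991.

[8] A. De Marchi and P. Mehlitz, Local properties and augmented Lagrangians in fully nonconvex composite optimization, arXiv:2309.01980, 2023.

[9] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[10] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[11] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control* 12, pp. 268–285, 1974.
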